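# Sharp, Dimension-Free Error Bounds for the Hermite Eigenstructure Ansatz, for Gaussian Data and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hermite eigenstructure ansatz (HEA) approximates the eigenfunctions of a kernel by Hermite polynomials and its eigenvalues by monomials in the data covariance spectrum. Karkada et al. (2025) proved it for Gaussian data and dot-product kernels whose coefficients decay by a factor $\epsilon\to0$ per degree. Their error is $O(\epsilon)$ at fixed degree and fixed covariance. We prove that the error up to degree $\ell$ is at most an absolute constant times $\epsilon^2(\ell\operatorname{Tr}\Sigma^2+\ell^2\|\Sigma\|^2)$, and that this is optimal. The bound is nonasymptotic, needs no spectral gaps, and controls both eigenvalues and eigenspaces. It extends to bounded and other light-tailed data with independent principal coordinates, once Hermite polynomials are replaced by the orthogonal polynomials of the marginals. Conversely, we show that independence is necessary for an approximate eigenbasis that works uniformly over covariance spectra. Finally, we transfer the bound to predicted learning curves for every square-integrable target.

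## 1 Introduction

A predictive theory of kernel ridge regression (KRR) has two halves. One turns the eigensystem of the kernel into a learning curve, and is by now well developed. The other must find that eigensystem from a short description of the data. This half is harder, because anisotropy destroys the symmetry on which exact diagonalizations usually rely.

Karkada et al. (2025) proposed a simple answer. Suppose the data covariance $\Sigma$ has eigenvalues $\gamma_1\ge\dots\ge\gamma_d$ and the kernel is $\sum_m \frac{c_m}{m!}(x^\top x')^m$. Their ansatz takes the eigenfunctions to be the Hermite polynomials $h_\alpha$ of the whitened principal coordinates, with eigenvalues $c_{|\alpha|}\prod_i\gamma_i^{\alpha_i}$. Their main theorem confirms this for Gaussian data when $c_{m+1}\le\epsilon c_m$ and $\epsilon\to0$. The error is $O(\epsilon)$, with constants that depend on the degree and on $\Sigma$.

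A limit theorem of this kind does not say when the ansatz can be used. How small must $\epsilon$ be in high dimension? How far down the spectrum is the prediction accurate? Which property of the Gaussian makes it work?

In this paper we answer these questions for dot-product kernels. We make four contributions.

- We prove a bound that is quadratic in $\epsilon$, at most quadratic in the degree, and free of the dimension and of spectral gaps (Theorem 1). The theorem also covers non-Gaussian product measures, where skewness adds a term linear in $\epsilon$.
- We prove matching lower bounds, which locate the degree at which the ansatz breaks down (Theorem 2).
- We show that independence of the principal coordinates is necessary for a result of this form (Theorem 3).
- We bound the error that the ansatz introduces into predicted learning curves (Theorem 4).

## 2 Research Context and Related Works

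**The HEA and flat limits.** The result we improve is Theorem 2 of Karkada et al. (2025). They expect its constants to grow exponentially with the degree. They also compute an $O(\epsilon^2)$ rate for the exponential kernel and regard it as exceptional. We find that the growth is at most quadratic and that the faster rate holds for their whole class. Barthelmé and Usevich (2021) obtained orthogonal polynomials as limiting eigenvectors of increasingly flat kernel matrices on a fixed point set.

**Spectra on anisotropic Gaussian data.** Wortsman and Loureiro (2025) determined the eigenvalues up to dimension-independent factors. Rizzi et al. (2026, Proposition 2) sharpened these factors to $1+o(1)$ for a fixed polynomial kernel when $\operatorname{Tr}\Sigma^2\to0$. They state the replacement of the eigenfunctions by Hermite polynomials as a conjecture. For kernels satisfying the decay condition above, we obtain the optimal rate, allow infinite series and growing degrees, and control the eigenfunctions.

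**Gram–Schmidt on product measures.** Our proof starts from the triangular change of basis between monomials and products of orthogonal polynomials. This device is due to Liang, Rakhlin and Zhai (2020), who bounded the matrix and its inverse by degree-dependent constants for i.i.d. coordinates. Wortsman and Loureiro use it too. We estimate its entries with the classical path and tiling formulas of Flajolet (1980) and Viennot (1983). Theorem 3 is related in spirit to the characterization of product measures by commutation relations in Accardi, Kuo and Stan (2004).

**Graded matrices.** Relative eigenvalue bounds for diagonally scaled matrices are classical (Demmel and Veselić, 1992). So is the second-order effect of an off-diagonal block on the singular values of a triangular matrix with a gap (Mathias and Stewart, 1993). We build on both ideas. Our spectrum need not have any gaps, and we use instead that *coupled* modes are always far apart.

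## 3 Preliminaries

Let $\mu$ be a mean-zero probability measure on $\mathbb R^d$ with covariance $\Sigma$. Dot-product kernels are unchanged by rotations, so we work in principal coordinates, where $\Sigma=\operatorname{diag}(\gamma_1,\dots,\gamma_d)$. For multi-indices, $|\alpha|=\sum_i\alpha_i$, $\alpha!=\prod_i\alpha_i!$, and $\alpha\le\beta$ is meant coordinatewise. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_1$.

### 3.1 Kernels and their spectra

Throughout, the kernel has the form
$$K(x,x')=\sum_{m\ge0}\frac{c_m}{m!}(x^\top x')^m,\qquad c_0>0,\quad 0\le c_{m+1}\le\epsilon\, c_m. \tag{1}$$
We also write $K$ for its integral operator on $L^2(\mu)$.

For a compact operator $A\succeq0$, let $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ be its eigenvalues, and let $\mathbf 1_J(A)$ be its spectral projection onto a set $J$. For $\kappa>0$, define the *learnability operator*
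$$\mathcal L_\kappa(A)=A(A+\kappa)^{-1}.$$
It is a smooth version of the projection onto modes with eigenvalue above $\kappa$. The identity
$$\mathcal L_\kappa(A)-\mathcal L_\kappa(A')=\kappa(A+\kappa)^{-1}(A-A')(A'+\kappa)^{-1}\tag{2}$$
shows that $\mathcal L_\kappa$ is $\kappa^{-1}$-Lipschitz in both operator norm and trace norm.

### 3.2 Orthogonal polynomials as a basis for independent coordinates

A mean-zero law on $\mathbb R$ with all moments finite has monic orthogonal polynomials $p_k$. They satisfy
$$t\,p_k=p_{k+1}+b_kp_k+a_kp_{k-1},\qquad \|p_k\|^2=a_1\cdots a_k,\tag{3}$$
with $p_{-1}=0$, $p_0=1$ and $b_0=0$ (Chihara, 1978). For a symmetric law, every $b_k$ is zero. If the support has only $m$ points, we set $a_k=b_k=0$ for $k\ge m$ and use (3) to define the remaining $p_k$. These vanish almost surely.

**Definition 1 (Scale).** The law has *scale* $g>0$ if $a_k\le kg$ and $b_k^2\le kg$ for all $k\ge1$.

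Appendix A verifies the following examples.

- $\mathcal N(0,\gamma)$ has scale $\gamma$.
- Every mean-zero law on $[-R,R]$, discrete or continuous, has scale $R^2$.
- A mean-zero density $e^{-V}$, with $V\in C^1(\mathbb R)$ and $tV'(t)\ge t^2/v-A$ for some $v>0$ and $A\ge0$, has scale $(3+A)v$. This covers centered finite mixtures of nondegenerate Gaussians.

## 4 The Orthogonal-Polynomial Eigensystem: Upper and Lower Bounds

**Plan.** We first define an explicit eigensystem that reduces to the HEA for Gaussian data. We then explain why its error is of second order and state the main theorem. Finally, we examine which of its conditions are necessary.

**Definition 2 (Orthogonal-polynomial eigensystem).** Suppose the coordinates $x_i$ are independent, with monic orthogonal polynomials $p_{i,k}$. For $\alpha\in\mathbb N_0^d$, set
$$p_\alpha(x)=\prod_ip_{i,\alpha_i}(x_i),\qquad \lambda_\alpha=c_{|\alpha|}\frac{\|p_\alpha\|^2}{\alpha!}.$$
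When $\lambda_\alpha>0$, set $\phi_\alpha=p_\alpha/\|p_\alpha\|$. These functions are orthonormal, and the *ansatz operator* is
$$H=\sum_{\alpha:\,\lambda_\alpha>0}\lambda_\alpha\,\phi_\alpha\otimes\phi_\alpha .$$

For Gaussian data, $\phi_\alpha=h_\alpha$ and $\lambda_\alpha=c_{|\alpha|}\prod_i\gamma_i^{\alpha_i}$. This is exactly the HEA.

Different degrees interleave in an anisotropic spectrum, so we measure depth in the spectrum as follows.

**Definition 3 (Cutoff degree).** An integer $\ell\ge1$ is a *cutoff degree* for $\kappa>0$ if $\lambda_\alpha\le\kappa$ whenever $|\alpha|=\ell$.

For Gaussian data this means $c_\ell\gamma_1^\ell\le\kappa$.

### 4.1 Second-order accuracy: some intuition and the main theorem

Consider just two modes, with ansatz eigenvalues $\lambda$ and $\rho\lambda$, where $\rho\ll1$. The monomial feature of the smaller mode has a component along the larger mode, say of size $\theta\sqrt\lambda$. The kernel is then $FF^\top$, where
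$$F=\sqrt\lambda\begin{pmatrix}1&\theta\\0&\sqrt\rho\end{pmatrix},\qquad FF^\top=\lambda\begin{pmatrix}1+\theta^2&\theta\sqrt\rho\\ \theta\sqrt\rho&\rho\end{pmatrix}.$$
Both eigenvalues move by a relative amount $O(\theta^2)$, and the eigenvectors rotate by $O(\theta\sqrt\rho)$. For one-dimensional Gaussian data, parity couples degree $\ell$ to degree $\ell-2$, with $\theta\le\epsilon\gamma\ell/2$ and $\sqrt\rho\le\epsilon\gamma$. Both errors are therefore quadratic in $\epsilon$.

In many dimensions the spectrum is crowded. Independence, however, ensures that $x^\beta$ has a component along $p_\alpha$ only when $\alpha\le\beta$. Modes with nearby eigenvalues are thus never coupled directly in $F$, and the cancellation survives.

To state the result, let $x_i$ have scale $g_i$, and put
$$q=\epsilon\max_ig_i,\qquad \tau=\epsilon^2\sum_ig_i^2,\qquad \rho=\begin{cases}q^2&\text{if every }x_i\text{ is symmetric},\\ q&\text{otherwise.}\end{cases}$$
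The error parameter at degree $\ell$ is
$$\boxed{\ \eta_\ell=\ell\,\tau+\ell^2\rho\ }$$

> **Theorem 1 (The ansatz holds with a dimension-free error at every degree).** Let $K$ satisfy (1), and let $\mu$ have independent mean-zero coordinates with scales $g_i$. Assume $\eta_1\le1/64$. Then $K$ and $H$ are trace class and have the same rank, and the following hold.
>
> **(a) Eigenvalues.** If $\lambda_k(H)>0$ and $\ell$ is a cutoff degree for $\lambda_k(H)$, then
> $$\left|\log\frac{\lambda_k(K)}{\lambda_k(H)}\right|\le\min\{507\,\eta_\ell,\ 26\sqrt{\eta_\ell}\}.$$
>
> **(b) Learnability.** If $\ell$ is a cutoff degree for $\kappa>0$, then
> $$\|\mathcal L_\kappa(K)-\mathcal L_\kappa(H)\|\le1000\,\eta_\ell .$$
>
> **(c) Eigenspaces.** Let $0<a\le b$ and $0<h\le1$, and let $\ell$ be a cutoff degree for $a$. Put $J=[a,b]$ and $J_h=\big(\frac a{1+h},(1+h)b\big)$. Then
> $$\big\|\big(I-\mathbf 1_{J_h}(K)\big)\mathbf 1_J(H)\big\|\le12000\,\eta_\ell/h,$$
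> and the same holds with $K$ and $H$ exchanged.

*Proof sketch (full proof in Appendix B).* We write $K=D^{1/2}MM^\top D^{1/2}$, where $D$ represents $H$ and $M$ is triangular. Both $M$ and $M^{-1}$ are dominated entrywise by a product of exponentials of lowering operators. This gives $M=I+O(\sqrt{\eta_\ell})$ on the relevant degrees when $\eta_\ell\le1$. Coupled modes differ in eigenvalue by a factor of at least $1/\rho$, and this squares the error.

In part (c), the width $h$ is a free parameter and need not be a gap in either spectrum. The statement is a quantitative form of the binned eigenspace alignment that Karkada et al. test numerically.

For Gaussian data,
$$\eta_\ell=\epsilon^2\big(\ell\operatorname{Tr}\Sigma^2+\ell^2\gamma_1^2\big).$$
We record three consequences in this case.

**The fast-decay limit.** Fix $\Sigma\succ0$ and a degree $m$ with $c_m>0$. Once $\epsilon$ is small in terms of $m$ and $\Sigma$, the degree-$m$ ansatz eigenvalues are separated from all other degrees, and $m+1$ is a cutoff degree for them. Their ratios to one another do not depend on the kernel. Parts (a) and (c) therefore give the theorem of Karkada et al. with $O(\epsilon^2)$ in place of $O(\epsilon)$, for both eigenvalues and eigenspaces.

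**A fixed kernel.** The parameter $\epsilon$ need not be small. If $\operatorname{Tr}\Sigma=1$ and $d_{\rm eff}=1/\operatorname{Tr}\Sigma^2$, then $\eta_\ell\le2\epsilon^2\ell^2/d_{\rm eff}$.

**The whole spectrum.** We have $\lambda_\alpha\le c_0q^{|\alpha|}$, so every $\kappa\le c_0$ has a cutoff degree at most $1+\log(c_0/\kappa)/\log(1/q)$. Since $\eta_\ell\le\ell^2\eta_1$, every nonzero eigenvalue satisfies
$$|\log\lambda_k(K)-\log\lambda_k(H)|\le26\sqrt{\eta_1}\left(1+\frac{\log(c_0/\lambda_k(H))}{\log(1/q)}\right).$$
The decay exponent is thus predicted accurately throughout the infinite spectrum.

### 4.2 Conditions for success: small $\eta_\ell$ and independent coordinates

**1) The error parameter must be small.** Let $K^{(\ell)}$ denote the kernel with $c_m=\epsilon^m$ for $m\le\ell$ and $c_m=0$ for $m>\ell$.

> **Theorem 2 (The rates are optimal).** Work under the assumptions of Theorem 1.
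>
> **(a)** Always, $\lambda_1(K)/\lambda_1(H)\ge1+\frac{c_2}{2c_0}\operatorname{Tr}\Sigma^2$.
>
> In (b) and (c), take $K=K^{(\ell)}$ and let $k$ be its rank, so that $\ell$ is a cutoff degree for $\lambda_k(H)$.
>
> **(b)** For $\mu=\mathcal N(0,I_d)$ with $g_i=1$, every $d\ge1$ and every even $\ell\ge2$,
> $$\log\frac{\lambda_k(H)}{\lambda_k(K)}\ge\frac1{70}\min\{\eta_\ell,\sqrt{\eta_\ell}\}.$$
>
> **(c)** There is an asymmetric law on $\mathbb R$ of scale $1$ for which $\lambda_k(H)/\lambda_k(K)\ge1+\eta_\ell/36$ for every $\ell\ge2$.

*Proof sketch (full proof in Appendix C).* For (a), test $K$ on the constant function. For (b) and (c), test $M^{-1}$ on a vector of top degree.

By (a), the term $\tau$ is needed for every Gaussian covariance. By (b), Theorem 1(a) is optimal up to absolute constants, jointly in $\epsilon$, $d$ and $\ell$, in both of its regimes. Weyl's inequality at $\kappa=\lambda_k(H)$ then shows that Theorem 1(b) is also optimal for $\eta_\ell\le1$. In particular, for $\mathcal N(0,I_d)$ with $d$ fixed, the HEA holds up to degree $\ell$ uniformly over the class (1) exactly when $\ell\epsilon\to0$. By (c), a rate linear in $\epsilon$ does occur for skewed data.

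**2) The principal coordinates must be independent.** In whitened coordinates, the functions $\phi_\alpha$ depend on neither the kernel nor the variances. The next theorem shows that only product measures admit such a basis uniformly.

> **Theorem 3 (A universal eigenbasis forces independence).** Let $z\in\mathbb R^d$ have mean zero and identity covariance, with $\mathbb E e^{a\|z\|^2}<\infty$ for some $a>0$. Suppose that no nonzero polynomial in $z$ vanishes almost surely. For diagonal $0\prec\Gamma\preceq I$ and small $\epsilon$, let $K_{\Gamma,\epsilon}$ be the operator on $L^2(z)$ with kernel $\exp(\epsilon z^\top\Gamma z')$.
>
> Suppose there are bounded operators $H_{\Gamma,\epsilon}\succeq0$, all diagonal in one fixed orthonormal basis, such that for every $\ell\ge1$ and $\kappa=\epsilon^{\ell+1/2}$,
> $$\sup_\Gamma\|\mathcal L_\kappa(K_{\Gamma,\epsilon})-\mathcal L_\kappa(H_{\Gamma,\epsilon})\|\to0\quad\text{as }\epsilon\to0 .$$
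> Then $z_1,\dots,z_d$ are independent.

*Proof sketch (full proof in Appendix D).* Shrinking some variances makes $\mathcal L_\kappa$ approach a projection onto polynomials in the other coordinates. A common eigenbasis forces these projections to commute.

Conversely, independent coordinates with finite scales have the displayed property. This follows from Theorem 1(b), because $\ell+1$ is a cutoff degree for $\epsilon^{\ell+1/2}$ when $\epsilon$ is small, uniformly in $\Gamma$.

**3) Gaussian marginals matter only for repeated coordinates.** Every mean-zero law has $p_1(t)=t$. So for $\alpha\in\{0,1\}^d$, Definition 2 agrees with the HEA whatever the marginals are. Other modes need an explicit correction. If $x_i$ has standardized third and fourth moments $m_3$ and $m_4$, then
$$\lambda_{2e_i}=c_2\gamma_i^2\cdot\frac{m_4-m_3^2-1}{2}.$$
For a uniform marginal the last factor is $2/5$, however small $\epsilon$ is.

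## 5 The Ansatz Preserves Predicted KRR Learning Curves

We use the KRR eigenframework in the form given by Simon et al. (2023). Fix a sample size $n$, a ridge $\delta\ge0$, a target $f_*\in L^2(\mu)$ and a noise variance $\sigma^2$. If $\delta=0$, assume that the rank of the kernel exceeds $n$. For $A\in\{K,H\}$, let $\kappa_A>0$ solve
$$\operatorname{Tr}\mathcal L_{\kappa}(A)+\delta/\kappa=n.$$
The overfitting coefficient and the predicted test risk are
$$\mathcal E_0(A)=\frac n{n-\operatorname{Tr}[\mathcal L_{\kappa_A}(A)^2]},\qquad \mathcal E(A)=\mathcal E_0(A)\Big(\|f_*-\mathcal L_{\kappa_A}(A)f_*\|^2+\sigma^2\Big).$$

> **Theorem 4 (Learning curves).** There is an absolute constant $\eta_*>0$ with the following property. In the setting of Theorem 1, let $\ell\ge4\epsilon\sum_ig_i$ be a cutoff degree for $\kappa_H$ with $\eta_\ell\le\eta_*$. Then, with absolute implied constants,
> $$\frac{\kappa_K}{\kappa_H}=1+O(\eta_\ell),\qquad\frac{\mathcal E_0(K)}{\mathcal E_0(H)}=1+O(\eta_\ell),$$
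> $$|\mathcal E(K)-\mathcal E(H)|\le O(\eta_\ell)\,\mathcal E_0(H)\big(\|f_*\|^2+\sigma^2\big).$$

*Proof sketch (full proof in Appendix E).* The first-order part of $\mathcal L_\kappa(K)-\mathcal L_\kappa(H)$ has zero diagonal, so traces change only at second order. That change is small compared with the slope of the equation defining $\kappa$.

The theorem needs no assumption on the target beyond $f_*\in L^2(\mu)$. The relative bound on $\mathcal E_0$ remains valid at interpolation peaks, where $\mathcal E_0$ is large.

## 6 Discussion

For dot-product kernels on product measures, a single number $\eta_\ell$ controls the error of the ansatz in eigenvalues, eigenspaces and predicted learning curves. The informal requirement that data be "Gaussian enough" splits into three parts. Independence provides a universal eigenbasis, symmetry provides the quadratic rate, and Gaussian marginals make the basis Hermite.

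The results have limits. Condition (1) excludes the on-sphere expansions of the Laplace and ReLU kernels, whose coefficients grow factorially. Theorem 4 compares two eigenframework predictions and does not bound the error of the eigenframework itself. We have not optimized the numerical constants.

## Appendix A: Review of Orthogonal Polynomials

This appendix checks the examples of Section 3.2 and bounds the coefficients that convert between monomials and orthogonal polynomials.

### A.1 Examples of scales

For $\mathcal N(0,g)$ we have $a_k=kg$ and $b_k=0$. The standard Hermite expansions are
$$t^k=\sum_{m+2j=k}\frac{k!}{m!\,j!}\Big(\frac g2\Big)^jp_m,\qquad p_k=\sum_{m+2j=k}\frac{k!}{m!\,j!}\Big(-\frac g2\Big)^jt^m.\tag{4}$$

For a general law with $\|p_k\|>0$, put $\pi_k=p_k/\|p_k\|$. By (3), for $k\ge1$,
$$a_{k+1}+b_k^2+a_k=\mathbb E[t^2\pi_k^2].$$
For a law on $[-R,R]$, the right side is at most $R^2$.

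For the density $e^{-V}$, the hypothesis makes $V$ grow at least quadratically. Integration by parts gives
$$\mathbb E[tV'\pi_k^2]=\mathbb E[\pi_k^2+2t\pi_k'\pi_k]=2k+1.$$
Hence $\mathbb E[t^2\pi_k^2]\le v(2k+1+A)\le(3+A)vk$.

### A.2 Changing basis

**Lemma 1.** For a law of scale $g$, both the coefficient of $p_m$ in $t^k$ and the coefficient of $t^m$ in $p_k$ are bounded in absolute value by
$$\sum_{2j+r=k-m}\frac{k!}{m!\,j!\,r!}\Big(\frac g2\Big)^jg^{r/2}\sqrt{(k-1)(k-2)\cdots(k-r)}.\tag{5}$$
For a symmetric law, only the term $r=0$ is needed.

*Proof.* Write $\nu=g^{r/2}\sqrt{(k-1)\cdots(k-r)}$.

Iterating (3) expresses the coefficient of $p_m$ in $t^k$ as a sum over $k$-step paths from $0$ to $m$ in $\mathbb N_0$. An up, level or down step from height $u$ has weight $1$, $b_u$ or $a_u$ respectively. Consider paths with $r$ level steps and $j$ down steps, so that $k=m+2j+r$. There are $\binom kr$ choices for the positions of the level steps. Such a path never rises above $k-r$, so its level steps contribute at most $(g(k-r))^{r/2}\le\nu$ in absolute value. The other steps form an up-down path of length $k-r$. Since $a_u\le ug$, the total weight of these paths is at most the Gaussian value $\frac{(k-r)!}{m!j!}(g/2)^j$ from (4). Multiplying the three factors gives (5).

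The recurrence also expresses $p_k$ as a sum over tilings of $\{0,\dots,k-1\}$. The tiles are single sites $u$, of weight $t-b_u$, and pairs $\{u-1,u\}$, of weight $-a_u$. By comparison with (4), the placements of $j$ pairs have total absolute weight at most $\frac{k!}{(k-2j)!j!}(g/2)^j$. To obtain $t^m$, we choose $r=k-2j-m$ of the single sites to contribute $-b_u$. There are $\binom{k-2j}r$ choices. The chosen sites are distinct, so each choice contributes at most $\nu$ in absolute value. This gives (5) again. ∎

## Appendix B: Proof of Theorem 1

Part 1 reduces the problem to finite matrices, and Part 2 bounds the change of basis. Parts 3, 4 and 5 prove claims (a), (b) and (c).

We write $|A|\le A'$ for entrywise domination of matrices. It implies $\|A\|\le\|A'\|$. Since $\tau\ge q^2$, the assumption $\tau+\rho\le1/64$ gives $q\le1/9$ and $q^2\le\rho$.

### B.1 Part 1: A triangular factorization

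By (1), (3) and Definition 1,
$$\lambda_{\alpha+e_i}\le\epsilon g_i\lambda_\alpha\le q\lambda_\alpha.\tag{6}$$
In particular $\lambda_\alpha\le c_0q^{|\alpha|}$, so $H$ is trace class.

Truncate $K$ and $H$ at a degree $L$ with $c_L>0$, and call the results $K_L$ and $H_L$. For a polynomial kernel, take $L$ to be its degree. Otherwise we will let $L\to\infty$. All matrices below are indexed by $\{\alpha:|\alpha|\le L\}$.

Put
$$f_\beta=\sqrt{c_{|\beta|}/\beta!}\;x^\beta,\qquad\psi_\alpha=\sqrt{c_{|\alpha|}/\alpha!}\;p_\alpha.$$
The multinomial theorem gives $K_L=\sum_\beta f_\beta\otimes f_\beta$. The $\psi_\alpha$ are orthogonal, with $\|\psi_\alpha\|^2=\lambda_\alpha$.

Define $M$ by the polynomial identity $f_\beta=\sum_\alpha M_{\alpha\beta}\psi_\alpha$, and set
$$D=\operatorname{diag}(\lambda_\alpha),\qquad F=D^{1/2}M,\qquad N=M-I,\qquad N'=M^{-1}-I.$$
Up to a common null space, $K_L$ and $H_L$ are represented in the basis $(\phi_\alpha)$ by $FF^\top$ and $D$.

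Next define lowering operators on vectors $v=(v_\alpha)$, extended by zero beyond degree $L$:
$$(B_iv)_\alpha=\frac{\epsilon g_i}2\sqrt{(\alpha_i+1)(\alpha_i+2)}\;v_{\alpha+2e_i},\qquad (C_iv)_\alpha=\sqrt{q\,\alpha_i(\alpha_i+1)}\;v_{\alpha+e_i}.$$
If all marginals are symmetric, set $C_i=0$ instead. Let $B=\sum_iB_i$, $C=\sum_iC_i$ and $P=e^Be^C$.

Operators on different coordinates commute, so each entry of $P$ is a product of one-coordinate entries. The $(m,k)$ entry of $e^{B_i}e^{C_i}$ is
$$\sqrt{\frac{k!}{m!}}\sum_{2j+r=k-m}\frac{(\epsilon g_i/2)^jq^{r/2}}{j!\,r!}\sqrt{(k-1)\cdots(k-r)},$$
with only $r=0$ present in the symmetric case. This is at least $\epsilon^{(k-m)/2}\sqrt{m!/k!}$ times the bound in Lemma 1. Since $c_{|\beta|}/c_{|\alpha|}\le\epsilon^{|\beta|-|\alpha|}$ for $\alpha\le\beta$, we obtain $|M|\le P$ and $|M^{-1}|\le P$. All three matrices have unit diagonal, so
$$|N|\le P-I,\qquad|N'|\le P-I.\tag{7}$$

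A nonzero $(\alpha,\beta)$ entry of $P-I$ requires $\alpha\le\beta$ and $|\beta|-|\alpha|\ge1$. In the symmetric case it requires $|\beta|-|\alpha|\ge2$. Together with (6), this gives the separation property
$$N_{\alpha\beta}\ne0\ \text{ or }\ N'_{\alpha\beta}\ne0\quad\Longrightarrow\quad\alpha\le\beta\ \text{ and }\ \lambda_\beta\le\rho\lambda_\alpha.\tag{8}$$

### B.2 Part 2: Dimension-free norm bounds

Fix $\ell\ge1$ and put
$$s=\sqrt{\eta_\ell}/\ell=\sqrt{\tau/\ell+\rho}\le1/8.$$
Let $\Pi_m$ be the coordinate projection onto degrees at most $m$. Let $\Omega$ be the diagonal matrix with entries $\omega_\alpha=\min\{1,3^{\ell+2-|\alpha|}\}$.

**Lemma 2.** For every $m\ge\ell$,
$$\|\Pi_m(P-I)\|\le e^{2s(m+2)}-1.\tag{9}$$
Moreover,
$$\xi:=\|\Omega(P-I)\|\le e^{12\sqrt{\eta_\ell}}-1.\tag{10}$$

*Proof.* For $|\alpha|\le m$, the Cauchy–Schwarz inequality gives
$$(Bv)_\alpha^2\le\tfrac14(\tau+mq^2)\sum_i(\alpha_i+2)v_{\alpha+2e_i}^2,\qquad (Cv)_\alpha^2\le\rho m\sum_i(\alpha_i+1)v_{\alpha+e_i}^2.$$
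When we sum these inner sums over $\alpha$, each $v_\beta^2$ receives total weight at most $|\beta|$. Therefore
$$\|\Pi_mB\|^2\le\tfrac14(\tau+mq^2)(m+2),\qquad\|\Pi_mC\|^2\le\rho\, m(m+1).$$
For $m\ge\ell$ we have $\tau+mq^2\le ms^2$. With $u=m+2$, it follows that $\|\Pi_mB\|\le su/2$ and $\|\Pi_mC\|\le su$.

Also $\Pi_mB=\Pi_mB\Pi_{m+2}$ and $\Pi_mC=\Pi_mC\Pi_{m+1}$. Writing $(a)_j=a(a+1)\cdots(a+j-1)$ and iterating, we get
$$\|\Pi_mB^jC^r\|\le s^{j+r}(u/2)_j\,(u+2j)_r.$$
Divide by $j!\,r!$ and sum the binomial series, first over $r$ and then over $j$:
$$1+\|\Pi_m(P-I)\|\le(1-s)^{-u}\Big(1-\frac s{(1-s)^2}\Big)^{-u/2}=(1-3s+s^2)^{-u/2}.$$
Since $e^{-4s}\le1-3s$ on $[0,1/8]$, this proves (9).

For (10), note that $\Omega=\sum_{t\ge0}\frac23\,3^{-t}\,\Pi_{\ell+2+t}$. With $y=e^{2s}\in[1,2]$, we have $2/(3-y)\le y$. Hence
$$1+\xi\le\sum_{t\ge0}\tfrac23\,3^{-t}y^{\ell+4+t}=\frac{2y^{\ell+4}}{3-y}\le y^{\ell+5}\le e^{12s\ell}.\qquad∎$$

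We can now justify the truncation. By (7) and (9), with $\ell=1$ and $m=|\alpha|+1$, row $\alpha$ of $M$ has norm at most $e^{(|\alpha|+3)/4}$. Thus, uniformly in $L$,
$$\operatorname{Tr}K_L=\|F\|_{\rm HS}^2\le c_0\sum_{\alpha\in\mathbb N_0^d}9^{-|\alpha|}e^{(|\alpha|+3)/2}<\infty.$$
So $K$ is trace class, and $K_L\to K$ and $H_L\to H$ in trace norm. By Weyl's inequality and (2), it suffices to prove (a) and (b) for $FF^\top$ and $D$.

The factorization also gives $\operatorname{rank}K\le\operatorname{rank}H$. The reverse inequality will follow from (a).

Finally, if $\ell$ is a cutoff degree for $\kappa$, then (6) gives
$$\lambda_\alpha\le q^{|\alpha|-\ell}\kappa\quad\text{for }|\alpha|\ge\ell.\tag{11}$$
Since $q\le1/9$, this implies
$$\min\{1,\sqrt{\lambda_\alpha/\kappa}\}\le\omega_\alpha\quad\text{for all }\alpha.\tag{12}$$

### B.3 Part 3: Eigenvalues

Let $\kappa=\lambda_k(H)>0$, with cutoff degree $\ell$. Take $L$ large enough that $\lambda_k(D)=\kappa$. Order the indices by decreasing $\lambda_\alpha$, breaking ties arbitrarily. We use the fact that if a matrix is split into two groups of columns, or two groups of rows, its squared norm is at most the sum of their squared norms.

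*Upper bound.* Let $F'$ be $F$ with its first $k-1$ rows deleted. The min-max principle gives $\lambda_k(FF^\top)\le\|F'\|^2$. Every remaining row has $\lambda_\alpha\le\kappa$.

By (8), the columns of $F'$ with $\lambda_\beta>\rho\kappa$ have no entries with $\alpha\ne\beta$. Together they have norm at most $\sqrt\kappa$. In the other columns, the diagonal part has norm at most $\sqrt{\rho\kappa}$. By (7) and (12), the off-diagonal part has norm at most $\sqrt\kappa\,\xi$. Therefore
$$\lambda_k(FF^\top)\le\kappa\big[1+(\sqrt\rho+\xi)^2\big].$$

*Lower bound.* Let $S$ be the set of the first $k$ indices. By (6), if $\beta\in S$ and $\alpha\le\beta$, then $\alpha\in S$. Triangularity then gives
$$(F_{SS})^{-1}=(I+N'_{SS})D_{SS}^{-1/2}.$$
Passing to a submatrix cannot increase a singular value, so $\lambda_k(FF^\top)\ge\|(F_{SS})^{-1}\|^{-2}$. By (11), every index in $S$ has degree at most $\ell$. Hence $\|N'_{SS}\|\le\xi$.

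By (8), the rows of $(F_{SS})^{-1}$ with $\lambda_\alpha<\kappa/\rho$ have no off-diagonal entries. Together they have norm at most $\kappa^{-1/2}$. In the other rows, the diagonal part has norm at most $\sqrt{\rho/\kappa}$ and the off-diagonal part has norm at most $\xi/\sqrt\kappa$. Therefore
$$\lambda_k(FF^\top)\ge\kappa\big[1+(\sqrt\rho+\xi)^2\big]^{-1}.$$

*Conclusion.* Put $u=13\sqrt{\eta_\ell}$. By (10) and $\rho\le\eta_\ell$, we have $\sqrt\rho+\xi\le e^u-1$. Moreover,
$$\log\big[1+(e^u-1)^2\big]\le\min\{3u^2,2u\}.$$
Here the bound $2u$ follows from $1+(e^u-1)^2\le e^{2u}$. It implies the bound $3u^2$ for $u\ge1$, while for $u\le1$ we use $e^u-1\le(e-1)u$. This proves (a).

### B.4 Part 4: Learnability

Let $\ell$ be a cutoff degree for $\kappa$. Define a diagonal matrix $W$ with entries
$$w_\alpha=\frac{\sqrt{\kappa\lambda_\alpha}}{\kappa+\lambda_\alpha}\le\min\Big\{\frac12,\sqrt{\frac{\lambda_\alpha}\kappa},\sqrt{\frac\kappa{\lambda_\alpha}}\Big\}.$$
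Put $\Delta=FF^\top-D$ and $R=(D+\kappa)^{-1}$. Applying the resolvent identity twice gives
$$\mathcal L_\kappa(FF^\top)-\mathcal L_\kappa(D)=\kappa R\Delta R-\kappa R\Delta(FF^\top+\kappa)^{-1}\Delta R.$$
The first term equals $W(MM^\top-I)W$. For the second, note that $MM^\top-I=M(M^\top-M^{-1})$. Thus $\sqrt\kappa\,\Delta R=FZ$, where $Z=(N^\top-N')W$.

Let $Q=F^\top(FF^\top+\kappa)^{-1}F$, which satisfies $0\preceq Q\preceq I$. We obtain the exact formula
$$\mathcal L_\kappa(FF^\top)-\mathcal L_\kappa(D)=\underbrace{W(N+N^\top)W}_{X_1}+\underbrace{WNN^\top W-Z^\top QZ}_{X_2}.\tag{13}$$

*The quadratic term.* By (12), $w_\alpha\le\omega_\alpha$. Also $\omega_\beta\le\omega_\alpha$ whenever $\alpha\le\beta$. So both $|WN|$ and $|N'W|$ are dominated by $\Omega(P-I)$. This gives $\|WN\|\le\xi$ and $\|Z\|\le2\xi$. Since $X_2$ is a difference of positive semidefinite matrices, $\|X_2\|\le4\xi^2$.

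*The linear term.* Suppose $N_{\alpha\beta}\ne0$. We claim that $w_\alpha w_\beta\le\sqrt\rho\,\omega_\alpha$. We may assume $\lambda_\alpha>0$.

- If $|\beta|\le\ell+2$, then $\omega_\alpha=1$, and (8) gives $w_\alpha w_\beta\le\sqrt{\lambda_\beta/\lambda_\alpha}\le\sqrt\rho$.
- If $|\beta|>\ell+2$, then (11) gives $w_\beta\le q^{(|\beta|-\ell)/2}\le q\,\omega_\beta\le\sqrt\rho\,\omega_\alpha$.

Hence $|WNW|\le\sqrt\rho\,\Omega(P-I)$, and $\|X_1\|\le2\sqrt\rho\,\xi$.

*Conclusion.* If $\eta_\ell\le10^{-3}$, then (10) gives $\xi\le15\sqrt{\eta_\ell}$. So $\|X_1\|\le30\eta_\ell$ and $\|X_2\|\le900\eta_\ell$. If $\eta_\ell>10^{-3}$, the claim is trivial, because both learnability operators lie between $0$ and $I$. This proves (b).

### B.5 Part 5: Eigenspaces

We use the argument of Davis and Kahan (1970). Let $A,A'\succeq0$ be bounded. Let $E$ be a spectral projection of $A$ onto a subset of $[t,\infty)$, and let $E'$ be one of $A'$ onto a subset of $[0,t']$, where $t'<t$. The identity $AEE'=EE'A'+E(A-A')E'$ gives
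$$t\|EE'\|\le t'\|EE'\|+\|A-A'\|.$$
So $\|EE'\|\le\|A-A'\|/(t-t')$.

The map $\mathcal L_a$ sends $J$ into $[\frac12,1]$ and sends $[0,\frac a{1+h}]$ into $[0,\frac1{2+h}]$. The map $\mathcal L_b$ sends $J$ into $[0,\frac12]$ and sends $[(1+h)b,\infty)$ into $[\frac{1+h}{2+h},1]$. In both cases the gap is at least $h/6$.

Since $\ell$ is a cutoff degree for both $a$ and $b$, part (b) bounds each of the two contributions by $6000\eta_\ell/h$. The argument is symmetric in $K$ and $H$. This proves (c). ∎

## Appendix C: Proof of Theorem 2

**Part (a).** By (6), $\lambda_1(H)=c_0$. For independent $x,x'\sim\mu$, we have $\mathbb E(x^\top x')^m=\|\mathbb E x^{\otimes m}\|^2\ge0$. Therefore
$$\lambda_1(K)\ge\langle1,K1\rangle\ge c_0+\tfrac{c_2}2\operatorname{Tr}\Sigma^2.$$

**A common step.** In (b) and (c) we will have $\lambda_\alpha=\epsilon^{|\alpha|}$ for $|\alpha|\le\ell$, with $\epsilon<1$. Thus $F$ is invertible, $\lambda_k(H)=\epsilon^\ell$ and $\lambda_k(K)=\|F^{-1}\|^{-2}$. For any unit vector $v$ supported on degree $\ell$,
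$$\frac{\lambda_k(H)}{\lambda_k(K)}\ge\epsilon^\ell\|M^{-1}D^{-1/2}v\|^2=\|M^{-1}v\|^2.\tag{14}$$

**Part (b).** Here $\eta:=\eta_\ell=\epsilon^2\ell(d+\ell)$, and (4) gives $M^{-1}=e^{-B}$.

Identify the coordinate vector of index $\alpha$ with the formal monomial $t^\alpha/\sqrt{\alpha!}$. Then $B=\frac\epsilon2\nabla^2$, and the adjoint of $\nabla^2$ is multiplication by $|t|^2$. For even $m$, let $v_m$ be the unit vector proportional to $|t|^m$.

We have $\nabla^2|t|^m=m(m+d-2)|t|^{m-2}$. By adjointness, the squared norms of $|t|^m$ and $|t|^{m-2}$ have ratio $m(m+d-2)$. Hence
$$Bv_m=\tfrac\epsilon2\sqrt{m(m+d-2)}\;v_{m-2}.$$
Different degrees are orthogonal, so
$$\|e^{-B}v_\ell\|^2=\sum_{j=0}^{\ell/2}\frac1{j!^2}\prod_{i=0}^{j-1}\frac{\epsilon^2}4(\ell-2i)(\ell-2i+d-2).$$

Note that $m+d-2\ge(m+d)/3$ for $m\ge2$. The terms $j=0,1$ therefore sum to at least $1+\eta/12$. For $\eta\le196$, concavity gives $\log(1+\eta/12)\ge\eta/70$.

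For $\eta>196$, take $j=\lfloor\sqrt\eta/14\rfloor\ge\sqrt\eta/28$. Since $\sqrt\eta\le\ell/8$, we have $\ell-2i\ge\ell/2$ for all $i<j$. Each factor in the product is then at least $\eta/48$. The $j$-th term is at least $(\eta/(48j^2))^j\ge4^j$, and its logarithm exceeds $\sqrt\eta/70$. Now apply (14).

**Part (c).** Favard's theorem states that any real sequence $b_k$ and positive sequence $a_k$ are the recurrence coefficients of some probability law (Chihara, 1978). Choose $a_k=k$ and $b_k=\sqrt k$. The resulting law has mean zero and scale $1$, and it is asymmetric. So $\eta_\ell=\ell\epsilon^2+\ell^2\epsilon\le2\ell^2\epsilon$.

The coefficient of $t^{\ell-1}$ in $p_\ell$ is $-\sum_{u<\ell}\sqrt u$. By (14),
$$\frac{\lambda_k(H)}{\lambda_k(K)}\ge1+\frac\epsilon\ell\Big(\sum_{u<\ell}\sqrt u\Big)^2\ge1+\frac{4\epsilon(\ell-1)^3}{9\ell}\ge1+\frac{\epsilon\ell^2}{18}\ge1+\frac{\eta_\ell}{36}.\qquad∎$$

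## Appendix D: Proof of Theorem 3

Fix $\ell\ge1$ and $S\subseteq\{1,\dots,d\}$. Let $E_S$ be the orthogonal projection onto the polynomials of degree at most $\ell$ in the variables $z_S$. Choose $\gamma_i=1$ for $i\in S$ and $\gamma_i=\epsilon^\ell$ otherwise. Then
$$K_{\Gamma,\epsilon}=\sum_\beta\frac{\epsilon^{|\beta|}\gamma^\beta}{\beta!}\,z^\beta\otimes z^\beta.$$

Let $K'$ be the part of this sum in which $\beta$ is supported on $S$ and $|\beta|\le\ell$. Its range is that of $E_S$. It dominates $\epsilon^\ell$ times a fixed positive operator with the same finite-dimensional range. Since $\kappa=\epsilon^{\ell+1/2}$, it follows that $\mathcal L_\kappa(K')\to E_S$ in norm.

Every other term has $\epsilon^{|\beta|}\gamma^\beta\le\epsilon^{\max\{|\beta|,\ell+1\}}$. The moment assumption then gives
$$\|K_{\Gamma,\epsilon}-K'\|\le\sum_{m\ge0}\epsilon^{\max\{m,\ell+1\}}\frac{\mathbb E\|z\|^{2m}}{m!}=O(\epsilon^{\ell+1})=o(\kappa).$$
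By (2) and the hypothesis, $\mathcal L_\kappa(H_{\Gamma,\epsilon})\to E_S$. Hence $E_S$ is diagonal in the fixed basis.

In particular, $E_S$ and $E_{S^c}$ commute, so their product projects onto the intersection of their ranges. This intersection consists of the constants, because no nonzero polynomial vanishes almost surely. For all polynomials $u,v$ of degree at most $\ell$, we conclude that
$$\mathbb E[u(z_S)v(z_{S^c})]=\langle u,E_SE_{S^c}v\rangle=\mathbb E[u]\,\mathbb E[v].$$
Since $\ell$ was arbitrary, all mixed moments factor. The moment generating function of $z$ is entire, so it factors too. Thus $z_S$ and $z_{S^c}$ are independent for every $S$. ∎

## Appendix E: Proof of Theorem 4

Write $\eta=\eta_\ell$ and assume $\eta\le10^{-3}$. For $A\in\{K,H\}$, define
$$T_A(\kappa)=\operatorname{Tr}\mathcal L_\kappa(A)+\frac\delta\kappa,\qquad G_A(\kappa)=\operatorname{Tr}\big[\mathcal L_\kappa(A)-\mathcal L_\kappa(A)^2\big]+\frac\delta\kappa.$$
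Then $T_A(\kappa_A)=n$ and $\mathcal E_0(A)=n/G_A(\kappa_A)$. Differentiating term by term gives
$$\frac{dT_A}{d\log\kappa}=-G_A,\qquad\Big|\frac{d\log G_A}{d\log\kappa}\Big|\le1.\tag{15}$$

### E.1 Part 1: Comparing traces

Fix $\kappa=\kappa_H$ and use the notation of Appendix B.4. Note that $\sum_\alpha w_\alpha^2\le G_H(\kappa)$. We first show that
$$Y:=\|WN\|_{\rm HS}^2+\|N'W\|_{\rm HS}^2=O(\eta)\,G_H(\kappa).\tag{16}$$

Let $\Lambda_m=\sum_{|\alpha|=m}\lambda_\alpha$. By (6),
$$(m+1)\Lambda_{m+1}=\sum_{|\alpha|=m}\sum_i(\alpha_i+1)\lambda_{\alpha+e_i}\le\Big(\epsilon\sum_ig_i+mq\Big)\Lambda_m.$$
Since $\ell\ge4\epsilon\sum_ig_i$ and $q\le1/9$, we get $\Lambda_{m+1}\le\Lambda_m/2$ for $m\ge\ell$.

At degree $\ell$ we have $\lambda_\alpha\le\kappa$, and so $\lambda_\alpha/\kappa\le4w_\alpha^2$. Therefore, for $t\ge0$,
$$\sum_{|\alpha|=\ell+t}w_\alpha^2\le\frac{\Lambda_{\ell+t}}\kappa\le4\cdot2^{-t}G_H(\kappa).$$

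By (7) and (9), if $|\alpha|\le\ell+t$, then row $\alpha$ of $N$ and column $\alpha$ of $N'$ each have norm at most
$$e^{2s(\ell+t+2)}-1=O(\sqrt\eta)\,(1+t)e^{t/4}.$$
Use $t=0$ for all degrees up to $\ell$, and sum the higher degrees one at a time. Since $\sum_t(1+t)^2e^{t/2}2^{-t}<\infty$, this proves (16).

Now return to (13). The matrix $X_1$ has zero diagonal and satisfies $\|X_1\|_{\rm HS}^2\le Y$ and $\|X_1\|\le1$. Also $\|X_2\|_1\le3Y$. Abbreviating $\mathcal L'=\mathcal L_\kappa(FF^\top)$ and $\mathcal L=\mathcal L_\kappa(D)$, we get $|\operatorname{Tr}(\mathcal L'-\mathcal L)|\le3Y$.

Since $\mathcal L$ is diagonal, $\operatorname{Tr}(X_1\mathcal L)=0$. Hence
$$\big|\operatorname{Tr}(\mathcal L'^2-\mathcal L^2)\big|=\big|\operatorname{Tr}[X_2(\mathcal L'+\mathcal L)]+\operatorname{Tr}X_1^2+\operatorname{Tr}(X_1X_2)\big|\le10Y.$$
These bounds pass to the limit in the truncation by (2). Thus, at $\kappa=\kappa_H$,
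$$|T_K-T_H|+|G_K-G_H|=O(\eta)\,G_H.\tag{17}$$

### E.2 Part 2: Comparing risks

If $\eta_*$ is small enough, then (15) and (17) give
$$G_K(\kappa_He^u)\ge G_H(\kappa_H)/(2e)\quad\text{for }|u|\le1.$$
So $u\mapsto T_K(\kappa_He^u)$ decreases at least at this rate on $[-1,1]$. At $u=0$ it differs from $n$ by $O(\eta)G_H(\kappa_H)$. After shrinking $\eta_*$ again, it follows that $\log(\kappa_K/\kappa_H)=O(\eta)$.

Applying (15) and (17) once more gives $G_K(\kappa_K)/G_H(\kappa_H)=1+O(\eta)$. This is the claim about $\mathcal E_0$.

Finally, the derivative of $\lambda/(\lambda+\kappa)$ with respect to $\log\kappa$ is at most $1/4$ in absolute value. Together with Theorem 1(b), this gives
$$\|\mathcal L_{\kappa_K}(K)-\mathcal L_{\kappa_H}(H)\|=O(\eta).$$
The two quantities $\|f_*-\mathcal L_{\kappa_A}(A)f_*\|^2$ are each at most $\|f_*\|^2$, and they therefore differ by $O(\eta)\|f_*\|^2$. Combining this with the bound on $\mathcal E_0$ proves the claim about $\mathcal E$. ∎
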